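# A Short Proof that the Constrained Shortest Path Tour Problem is NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained shortest path tour problem asks for a shortest origin-destination path in a directed graph that meets some disjoint node subsets in a prescribed order and repeats no arc. Ferone, Festa, Guerriero and Laganà proved that its decision version is **NP**-complete.

We give a shorter proof, by a linear-size reduction from three-dimensional matching. Each triple becomes a cycle of four arcs through the origin, and correctness follows by inspecting the arcs of that cycle. The problem remains **NP**-complete when all lengths are 1, no bound is placed on the total length, and deleting the origin makes the graph acyclic. The number of subsets is part of the input.

**Keywords**: *Shortest path problems, Path tours, Computational complexity, Three-dimensional matching.*

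## 1 Introduction

In the constrained shortest path tour problem ($\mathcal{CSPTP}$), a path must travel from an origin to a destination, meet the node subsets $T_1,\ldots,T_N$ in this order, and use no arc twice. Without the last requirement, one obtains the shortest path tour problem ($\mathcal{SPTP}$), which is solvable in polynomial time [4].

Ferone, Festa, Guerriero and Laganà [3] introduced the $\mathcal{CSPTP}$ and proved it **NP**-complete. They reduce from the Hamiltonian path problem. In a graph with $n$ nodes, they split every node in two and replace every arc by $n-1$ subdivided copies, one for each position that the arc might occupy. They then determine the form of every feasible tour in the resulting graph.

A second proof follows from the work of Amiri, Foerster, Jacob and Schmid [1, Theorem 3] on waypoint routing, and it applies already for $N=3$. Their reduction is short, but it starts from the directed two arc-disjoint paths problem, which is almost the same routing question. The difficulty thus lies in the theorem of Fortune, Hopcroft and Wyllie [6] and its switch gadget. This is inherent in the case $N=3$, where a tour is a pair of arc-disjoint paths meeting at a node of $T_2$. The $\mathcal{CSPTP}$ is also treated by Martin et al. [10], whose text we could not consult; as we recall it, their hardness result also concerns a single intermediate subset.

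We start instead from three-dimensional matching ($3\mathcal{DM}$), which, like the Hamiltonian problem behind [3], is on Karp's original list [9]. Our graph is the textbook flow network for bipartite matching [5], with the middle arcs subdivided and the sink merged into the source. Hardness of bipartite matching with restrictions on classes of edges goes back to Itai, Rodeh and Tanimoto [8]. Zhang et al. [11] used $3\mathcal{DM}$ for a related service-chain problem, but their reduction has many flows and its arc capacities are not binding. We have not found the present reduction in the literature.

The theorem is that of [3]. What this note contributes is a proof that:

- makes no copies of nodes or arcs and needs no lemma on the global form of a tour;
- uses no earlier hardness result about paths, only the **NP**-completeness of $3\mathcal{DM}$;
- applies to unit-length graphs in which every cycle passes through the origin.

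Section 2 defines the problem, describes the reduction and states the results. Section 3 contains closing remarks. The proofs are collected in Appendix A.

## 2 Problem description

An instance of the $\mathcal{CSPTP}$ consists of:

- a directed graph $G=(V,A)$ with $n$ nodes and no loops or parallel arcs;
- a rational length $c_{ij}\ge 0$ and an integer capacity $u_{ij}\ge 1$ for each arc $(i,j)\in A$;
- pairwise disjoint nonempty subsets $T_1,\ldots,T_N\subseteq V$, with $N\ge 2$;
- an origin $s\in T_1$ and a destination $d\in T_N$.

As in [3], a path may repeat nodes, and its length is the sum of the lengths of the arcs it traverses. A *path tour* is a concatenation

$$P=P_1\oplus\cdots\oplus P_{N-1},$$

where $P_h$ is a path from $i_h\in T_h$ to $i_{h+1}\in T_{h+1}$, with $i_1=s$ and $i_N=d$. The tour is *feasible* if it traverses each arc $(i,j)$ at most $u_{ij}$ times. With unit capacities, this means that no arc is repeated.

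The decision version asks whether some feasible tour has length at most a given bound $B$. Complexity statements below refer to this version.

**Theorem 1** *The $\mathcal{CSPTP}$, with arbitrary capacities, is in **NP**.*

**Proof:** See Appendix A.

An instance of $3\mathcal{DM}$ consists of disjoint finite sets $X=\{x_1,\ldots,x_q\}$, $Y$, $Z$ and a set of triples $M\subseteq X\times Y\times Z$. It asks for a *matching*, meaning $q$ triples of $M$ no two of which agree in any coordinate. This problem is **NP**-complete, even when $|X|=|Y|=|Z|$ [9]. We assume that every $x_h$ lies in some triple, since otherwise the answer is trivially negative.

From such an instance, build a $\mathcal{CSPTP}$ instance as follows:

- let $V=\{s,d\}\cup Y\cup Z\cup M$, where $s$ and $d$ are new nodes;
- let $A$ consist of the arc $(s,d)$ and, for each triple $t=(x,y,z)\in M$, the four arcs of the cycle
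$$s\to y\to t\to z\to s,$$
where an arc belonging to several of these cycles is included only once;
- give every arc length 1 and capacity 1;
- set $T_1=\{s\}$, $T_{q+2}=\{d\}$ and, for $h=1,\ldots,q$,
$$T_{h+1}=\{t\in M \mid \text{the first coordinate of } t \text{ is } x_h\}.$$

The $N=q+2$ subsets are disjoint and nonempty. The graph has $|M|+|Y|+|Z|+2$ nodes and at most $2|M|+|Y|+|Z|+1$ arcs.

As a small example, take $q=2$ and the triples $t=(x_1,y,z)$, $t'=(x_1,y',z)$, $t''=(x_2,y,z')$. Then $T_2=\{t,t'\}$ and $T_3=\{t''\}$. Visiting both $t$ and $t''$ would use the arc $(s,y)$ twice. The matching $\{t',t''\}$ gives the feasible tour $s,y',t',z,s,y,t'',z',s,d$.

**Theorem 2** *If $M$ contains a matching, the constructed instance has a feasible tour of length $4q+1$. Conversely, if the constructed instance has a feasible tour of any length, $M$ contains a matching.*

**Proof:** See Appendix A.

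**Corollary 3** *The $\mathcal{CSPTP}$ is **NP**-complete. It remains so when all capacities and lengths equal 1 and $G-s$ is acyclic. Under the same restrictions, deciding whether any feasible tour exists is **NP**-complete.*

**Proof:** See Appendix A.

## 3 Conclusions

The **NP**-completeness of the $\mathcal{CSPTP}$ follows from reading the three coordinates of a triple as three constraints on a tour. The first coordinate names the subset being visited, the second names the arc by which the tour leaves the origin, and the third names the arc by which it returns.

The restriction in Corollary 3 cannot be tightened from $G-s$ acyclic to $G$ acyclic, unless **P** = **NP**. In an acyclic graph no path repeats an arc, as also observed in [1], so the problem becomes the polynomially solvable $\mathcal{SPTP}$. Our reduction uses an unbounded number of subsets, and hardness for $N=3$ still rests on [1, 6].

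## Appendix A

**Theorem 1** The $\mathcal{CSPTP}$, with arbitrary capacities, is in **NP**.

**Proof:** Deleting a cycle from one of the paths $P_h$ of a tour keeps the endpoints of $P_h$. It increases neither the length of the tour nor the use of any arc. A positive instance therefore has a certificate $P_1,\ldots,P_{N-1}$ in which each path has at most $n-1$ arcs. The endpoints, the arcs, the capacities and the total length can all be checked in polynomial time. ■

**Theorem 2** If $M$ contains a matching, the constructed instance has a feasible tour of length $4q+1$. Conversely, if the constructed instance has a feasible tour of any length, $M$ contains a matching.

**Proof:**

$\Rightarrow$ Write the matching as $t_h=(x_h,y_h,z_h)$, $h=1,\ldots,q$. The $q$ cycles $s\to y_h\to t_h\to z_h\to s$ have no common node other than $s$, so they share no arc. Traversing them in order and then taking $(s,d)$ gives a feasible tour of length $4q+1$.

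$\Leftarrow$ Given a feasible tour, fix for each $h=1,\ldots,q$ a visit to a node $t_h=(x_h,y_h,z_h)\in T_{h+1}$. These $q$ visits are distinct, because the subsets are disjoint.

The only arc entering $t_h$ is $(y_h,t_h)$, and the only arc entering $y_h$ is $(s,y_h)$. Likewise, the only arc leaving $t_h$ is $(t_h,z_h)$, and the only arc leaving $z_h$ is $(z_h,s)$. Since the tour starts at $s$ and ends at $d$, the visit to $t_h$ is the middle of five consecutive nodes

$$s,\ y_h,\ t_h,\ z_h,\ s.$$

Let $h\ne k$. If $y_h=y_k$, the tour uses $(s,y_h)$ twice. If $z_h=z_k$, it uses $(z_h,s)$ twice. Feasibility excludes both cases, so $t_1,\ldots,t_q$ is a matching. ■

**Corollary 3** The $\mathcal{CSPTP}$ is **NP**-complete. It remains so when all capacities and lengths equal 1 and $G-s$ is acyclic. Under the same restrictions, deciding whether any feasible tour exists is **NP**-complete.

**Proof:** The certificate of Theorem 1 works with or without a length bound. The construction takes polynomial time, and by Theorem 2 it is a reduction from $3\mathcal{DM}$, both with $B=4q+1$ and with no bound. Its capacities and lengths are 1. Every arc of $G-s$ goes from $Y$ to $M$ or from $M$ to $Z$, so $G-s$ is acyclic. ■

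**Remark.** The proof is now complete. We add that the appeal to Karp's theorem conceals little work. Theorem 2 does not require $|X|=|Y|=|Z|$, and without that requirement the hardness of $3\mathcal{DM}$ follows from that of satisfiability [2] in a few lines. The argument below is the standard one [7, Section 3.1.2], with its garbage-collection part omitted.

Take a formula with nonempty clauses $K_1,\ldots,K_r$, indexed modulo $r$. Form the following triples, and let $X$, $Y$, $Z$ be the sets of symbols occurring in the three coordinates:

- for each variable $v$ and each $j$, a *true* triple $(a_{v,j},\,\bar v^{\,j},\,b_{v,j})$ and a *false* triple $(a_{v,j},\,v^{j},\,b_{v,j+1})$;
- for each $j$ and each literal $\ell\in K_j$, a *clause* triple $(a_j,\,\ell^{j},\,b_j)$.

Given a satisfying assignment, choose for each variable its $r$ triples of the assigned type, and for each clause the triple of one true literal. This is a matching, because the variable triples use only copies of false literals.

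Conversely, suppose a matching covers $a_{v,j}$ by its false triple. Then $b_{v,j+1}$ is taken, so $a_{v,j+1}$ is also covered by its false triple. Hence all $r$ triples chosen for $v$ have the same type, which we assign to $v$. The variable triples now use every copy of every false literal. The triple covering $a_j$ therefore names a true literal of $K_j$, and the formula is satisfied.
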